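# A NESTED RESIDUAL METHOD FOR LARGE-SCALE NONLINEAR SYSTEMS AND A SPECTRAL CRITERION FOR DIMENSION-FREE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free residual and conjugate gradient methods are usually shown to find a root by assuming a definite Jacobian. We give a derivative-free method that converges globally and linearly for every continuously differentiable system whose residual has a bounded level set, at twice its initial value, on which the real eigenvalues of the Jacobian are all positive or all negative. Its cost is polynomial in a generalized condition number and in the factor by which an initial guess misses the Lipschitz constant. The bound does not otherwise depend on the dimension or on the modulus of continuity of the Jacobian. Polynomial dependence on the condition number is shown to be necessary. We also prove a converse. Consider systems whose Jacobians are bounded by $K$ and have resolvents bounded by $K$ outside an open set $S\subset\mathbb C$. They can be solved from a dimension-independent number of function values, for every $K$, if and only if $S$ misses one of the two closed real half-lines starting at the origin.

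**Key words:** *nonlinear system of equations, derivative-free method, global convergence, evaluation complexity, resolvent condition*

**Mathematics Subject Classification:** *65H10, 65Y20, 90C56*

---

## 1 Introduction

This paper concerns the system

$$g(x)=0, \tag{1.1}$$

in which $g:\mathbb R^n\to\mathbb R^n$ is continuously differentiable with Jacobian $J$. We have in mind problems so large that $J$ cannot be formed and $n$ evaluations of $g$ are too expensive. We ask which conditions on $J$ allow (1.1) to be solved with a number of evaluations that does not grow with $n$.

La Cruz, Martínez and Raydan [12] search along $\pm g(x_k)$, and Li [13] searches in both senses of a Liu-Storey conjugate gradient direction. Li assumes a bounded level set and no modulus of continuity for $J$. The conclusion is that either $\|g(x_k)\|\to0$ or every limit point satisfies

$$g(x^*)^TJ(x^*)g(x^*)=0. \tag{1.2}$$

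This gives a root when $J$ is definite. It gives no information for a plane rotation by a right angle, where (1.2) holds everywhere.

Later work provides complexity bounds under further hypotheses. Grapiglia and Chorobura [9] treat approximate stationarity for Lipschitz Jacobians, and root finding for strongly monotone mappings. Cohypomonotonicity [1] and semimonotonicity [7] replace monotonicity by another quadratic inequality; those papers also cover inclusions and singular problems, which we do not. Su, Zhang and Zhao [18] obtain a dimension-free bound for symmetric, uniformly nonsingular Jacobians. The Gauss-Newton bounds in [19] require access to $J$ and depend on its Lipschitz constant.

For linear systems with bounded resolvents, the answer is spectral. Krylov methods have a dimension-free rate when the spectral region does not surround the origin, and potential theory determines that rate [3, 6]. In general, $n$ products may be needed [5]. We determine what remains of this principle for nonlinear systems.

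For an open set $S\subset\mathbb C$ and $K\ge1$, let $\mathcal G(S,K)$ consist of the $C^1$ mappings, in all dimensions, such that

$$\|J(x)\|\le K,\qquad \|(zI-J(x))^{-1}\|\le K,\qquad \forall x\in\mathbb R^n,\ z\in\mathbb C\setminus S. \tag{1.3}$$

Call a class *tractable* if, for each $\epsilon>0$, a number of evaluations of $g$ independent of $n$ suffices to reach $\|g(x)\|\le\epsilon\|g(x_0)\|$ on every member. Randomized methods with success probability $2/3$ are allowed. Our main conclusion, Corollary 4.4, is the following.

> The classes $\mathcal G(S,K)$ are tractable for all $K$ if and only if $S$ is disjoint from $(-\infty,0]$ or from $[0,\infty)$.

Thus only the real points of $S$ matter. Two arbitrarily small eigenvalue clusters on opposite sides of the origin are harmless for linear systems, but they can destroy tractability for nonlinear ones.

The positive part is quantitative. It involves a number $\kappa$, defined in (3.2), which is at most $L/\mu$ for $L$-Lipschitz, $\mu$-strongly monotone mappings. When the assumptions hold on $\mathbb R^n$ and their constants are known, our method needs $O(\kappa^{2.52}\ln(1/\epsilon))$ evaluations. For small $\epsilon$, every derivative-free method needs $\Omega((\kappa-1)\ln(1/\epsilon))$ in the worst case. When the assumptions hold only on a level set, or the constants are unknown, the bound remains polynomial with a larger exponent.

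Section 2 states the method, Section 3 analyzes it, and Section 4 proves the lower bounds.

We use Euclidean and operator norms. The smallest singular value is $\sigma_{\min}$, the open ball is $B(x,R)$, and $g_k=g(x_k)$.

## 2 Algorithm

For $t\ge0$, put

$$G_t(x)=g(x)+tx. \tag{2.1}$$

If $t$ is large, one residual step approximately solves an equation for $G_t$. The proximal point method [16] reduces an equation for $G_t$ to equations with a larger shift. We nest this reduction.

Nested continuation for monotone operators appears in Gaponenko [8], and recursive regularization in Allen-Zhu [2] and Chen and Luo [4]. Here monotonicity is dropped, and two calls per level maintain a fixed relative accuracy.

Fix shifts $0=t_0<t_1<\dots<t_m$ and let $\omega=\sqrt3/2$. The following procedure tries to move from $x$ so that $G_{t_j}$ changes by a prescribed vector $e$.

**Procedure $P_j(x,e)$.**

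If $j=m$, set $z=x+e/t_m$. Return $z$ if $\|g(z)-g(x)\|\le\|e\|/3$. Otherwise report a failure at level $m$.

If $j<m$, set $z_0=x$ and $w_0=e$. For $i=0,1$, compute

$$z_{i+1}=P_{j+1}(z_i,\omega w_i),\qquad w_{i+1}=w_i-\big(G_{t_j}(z_{i+1})-G_{t_j}(z_i)\big), \tag{2.2}$$

and report a failure at level $j$ if $\|w_{i+1}\|>\|w_i\|/\sqrt3$. If both tests are passed, return $z_2$.

A failure aborts all pending calls. By the tests, a point $z$ returned by $P_j(x,e)$ satisfies

$$\|G_{t_j}(z)-G_{t_j}(x)-e\|\le\|e\|/3. \tag{2.3}$$

**Algorithm 2.1.** (Derivative-free nested residual method: DF-NR method)

**Step 0.** Choose $x_0$, shifts $0=t_0<\dots<t_m$ with $m\ge1$, and $\alpha\in(0,1]$. Let $k=0$.

**Step 1.** If $g_k=0$, terminate.

**Step 2.** Call $P_0(x_k,-\alpha g_k)$. If it returns $z$, let $x_{k+1}=z$, increase $k$ by one and return to Step 1.

**Step 3.** If the failure was at level $j<m$, insert the shift $(t_j+t_{j+1})/2$. If it was at level $m$, append the shift $2t_m$. Increase $m$ by one, renumber the shifts, halve $\alpha$ and return to Step 2.

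**Remark.** (I) Values of $g$ are passed along with the points, so new evaluations occur only at level $m$. Step 2 uses at most $2^m$ evaluations and stores $O(m)$ vectors. By (2.3),

$$\|g_{k+1}\|\le(1-2\alpha/3)\|g_k\|. \tag{2.4}$$

(II) The *two-sided* DF-NR method keeps one list of shifts and one value of $\alpha$ for $g$, and another pair for $-g$. It switches between the two after each failure. This plays the role of the two-sided line search in [12, 13].

## 3 Convergence Property

We suppose that $g_0\ne0$. If the method terminates, we extend $\{x_k\}$ by repeating the root.

**Assumption 3.1.** The mapping $g$ is continuously differentiable, and there is a set $\Omega\supset\{x:\|g(x)\|\le2\|g_0\|\}$ with the following properties.

(i) $\|J(x)\|\le L$ for all $x\in\Omega$.

(ii) For every $t\ge0$,

$$r(t):=\inf_{x\in\Omega}\sigma_{\min}(J(x)+tI)>0. \tag{3.1}$$

Define

$$\kappa=\exp\int_0^\infty\Big(\frac1{r(t)}-\frac1{L+t}\Big)dt,\qquad W(a,b)=\int_a^b\frac{dt}{r(t)}. \tag{3.2}$$

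We call $W(a,b)$ the weight of $[a,b]$. We also put

$$\beta_0=\arcsin\tfrac13,\qquad \beta_1=\arcsin\tfrac1{\sqrt3},\qquad \Delta=\beta_1-\beta_0=0.2756\ldots$$

**Lemma 3.1.** *Under Assumption 3.1, the function $r$ is $1$-Lipschitz, $1\le\kappa<\infty$, and for all $t\ge0$,*

$$r(t)\ge\frac{L+t}{\kappa},\qquad W(0,t)\le\ln\kappa+\ln\Big(1+\frac tL\Big),\qquad \ln\kappa\le W(0,3L). \tag{3.3}$$

*Proof.* The function $r$ is an infimum of $1$-Lipschitz functions, and $t-L\le r(t)\le t+L$. Hence the integrand defining $\kappa$ is nonnegative, and its integral over $[3L,\infty)$ is at most $\ln2$. This gives $1\le\kappa<\infty$ and the last two inequalities. The first follows from

$$\ln\kappa\ge\int_t^\infty\Big(\frac1{r(t)+s-t}-\frac1{L+s}\Big)ds=\ln\frac{L+t}{r(t)}.\qquad\square$$

The next lemma turns the pointwise condition (3.1) into a condition on increments. It is here that the shifts have to be real. Let $B_k=\mathbb R^n$ if $\Omega=\mathbb R^n$, and let $B_k=B(x_k,\|g_0\|/(\kappa L))$ otherwise.

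**Lemma 3.2.** *Under Assumption 3.1, $B_k\subset\Omega$ and*

$$\|G_t(x)-G_t(y)\|\ge r(t)\|x-y\|,\qquad\forall x,y\in B_k,\ t\ge0. \tag{3.4}$$

*Proof.* Let $R=\infty$ if $\Omega=\mathbb R^n$, and $R=\|g_0\|/L$ otherwise. By (2.4), $\|g_k\|\le\|g_0\|$. Along a ray from $x_k$, the residual norm grows at rate at most $L$ until it reaches $2\|g_0\|$. So $B_k\subset B(x_k,R)\subset\Omega$.

We use the local form of Hadamard's theorem; see John [11]. If $F$ is $C^1$ on $B(x_k,R)$ and $\sigma_{\min}(F')\ge\sigma>0$ there, then there is a $C^1$ mapping $\Psi:B(F(x_k),\sigma R)\to B(x_k,R)$ with $F\circ\Psi=\mathrm{id}$ and $\Psi(F(x_k))=x_k$.

Take $F=G_t$ and $\sigma=r(t)$. Then $\Psi$ is $1/r(t)$-Lipschitz. By (3.3), $F(B_k)$ lies in the domain of $\Psi$. The set $\{x\in B_k:\Psi(F(x))=x\}$ contains $x_k$ and is closed in $B_k$. It is open because $F$ is locally injective. It therefore equals $B_k$, and (3.4) follows. □

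Put $\rho=\min\{L/\kappa,t_m\}$. We call an execution of Step 2 *safe* if $\Omega=\mathbb R^n$ or $\alpha\le\rho/(4\kappa L)$.

**Lemma 3.3.** *Under Assumption 3.1, all points evaluated in a safe execution of Step 2 lie in $B_k$.*

*Proof.* We show by downward induction on $j$ that $P_j(x,e)$ stays in the closed ball with center $x$ and radius $3\|e\|/\rho$, provided that this ball lies in $B_k$.

For $j=m$, this follows from $t_m\ge\rho$. For $j<m$, the induction hypothesis covers the first inner call, since $\omega<1$. If the second call takes place, then (2.3), (3.4) and $r\ge\rho$ give

$$\|z_1-x\|\le\frac{4\omega\|e\|}{3\rho}\le\frac{3\|e\|}{2\rho}.$$

Also $\|\omega w_1\|\le\|e\|/2$. Hence the ball belonging to the second call lies in the original ball, which completes the induction.

In a safe execution, the ball belonging to $P_0(x_k,-\alpha g_k)$ lies in $B_k$. □

**Lemma 3.4.** *Let Assumption 3.1 hold. In a safe execution of Step 2, a failure at level $m$ implies $t_m<3L$, and a failure at level $j<m$ implies $W(t_j,t_{j+1})>\Delta$.*

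*Proof.* At level $m$ we have $\|g(z)-g(x)\|\le L\|e\|/t_m$, which gives the first assertion.

Let $j<m$ and $W(t_j,t_{j+1})\le\Delta$. Suppose that the inner call in (2.2) has returned $z_{i+1}$. We show that the test is passed. If $w_i=0$, then $z_{i+1}=z_i$ and there is nothing to prove. Otherwise put

$$d=w_i\cos\beta_1=\omega w_i\cos\beta_0,$$

and define $\psi(u)\in[0,\pi]$ by

$$\cos\psi(u)=\frac{2u^Td}{\|u\|^2+\|d\|^2}.$$

Completing the square shows that, for $0<\beta<\pi/2$,

$$\psi(u)\le\beta\iff\Big\|u-\frac d{\cos\beta}\Big\|\le\sin\beta\,\Big\|\frac d{\cos\beta}\Big\|. \tag{3.5}$$

Moreover, $\psi(u)$ is the spherical distance between the images of $u$ and $d$ under the inverse stereographic projection

$$u\mapsto\frac{(2\|d\|u,\ \|u\|^2-\|d\|^2)}{\|u\|^2+\|d\|^2}.$$

The derivative of this mapping has norm $2\|d\|/(\|u\|^2+\|d\|^2)\le1/\|u\|$.

Let $u(t)=G_t(z_{i+1})-G_t(z_i)$. By (2.3) and (3.5), $\psi(u(t_{j+1}))\le\beta_0$. In particular $z_{i+1}\ne z_i$. By (3.4),

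$$0<\|u'(t)\|=\|z_{i+1}-z_i\|\le\|u(t)\|/r(t).$$

Consequently,

$$\psi(u(t_j))\le\beta_0+\int_{t_j}^{t_{j+1}}\frac{\|u'(t)\|}{\|u(t)\|}\,dt\le\beta_0+\Delta=\beta_1.$$

By (3.5), this means $\|w_{i+1}\|=\|w_i-u(t_j)\|\le\|w_i\|/\sqrt3$. □

We can now prove global convergence. For $0<\epsilon<1$, let $N(\epsilon)$ be the number of evaluations needed to reach $\|g_k\|\le\epsilon\|g_0\|$.

**Theorem 3.5.** *Let Assumption 3.1 hold. In both of the following cases, $\{x_k\}$ converges R-linearly to a root of $g$.*

*(i) Start with $m=1$, $\alpha=1$ and any $t_1=L_0>0$, and put $\Lambda=\max\{L/L_0,L_0/L\}$. Then the method stores $O(\ln(2\kappa\Lambda))$ vectors and, for an absolute constant $C$,*

$$N(\epsilon)\le(2\kappa\Lambda)^C\big(1+\ln(1/\epsilon)\big).$$

*(ii) Start with $m=\lceil\ln(4\kappa)/\Delta\rceil$ and shifts that divide $[0,3L]$ into intervals of equal weight. If $\Omega=\mathbb R^n$ and $\alpha=1$, then*

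$$N(\epsilon)\le1+2(4\kappa)^{2.52}\lceil\log_3(1/\epsilon)\rceil.$$

*For general $\Omega$, the choice $\alpha=1/(4\kappa^2)$ gives $N(\epsilon)=O(\kappa^{4.52}(1+\ln(1/\epsilon)))$.*

*Proof.* (i) We count the failures. Throughout, $\rho\ge L/(\kappa\Lambda)$. Hence every execution is safe after the first $n_0=\lceil\log_2(4\kappa^2\Lambda)\rceil$ failures. By Lemma 3.4, at most $\lceil\log_2(3\Lambda)\rceil$ later failures occur at the top level, and at all times

$$t_m\le\max\{2^{n_0}L_0,6L\}\le T:=8\kappa^2\Lambda^2L.$$

Every other later failure bisects an interval of weight greater than $\Delta$. We claim that both halves have weight greater than $1/8$.

Let $\delta$ be the length of a half, and let $r_*$ be the value of $r$ at the midpoint. Suppose that one half has weight at most $1/8$. Since $r$ is $1$-Lipschitz, $\ln(1+\delta/r_*)\le1/8$, so $\delta/r_*<0.134$. The other half then has weight at most $-\ln(1-0.134)<0.145$. The total is less than $\Delta$, a contradiction.

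Each such failure therefore raises the number of intervals of weight greater than $1/8$ by one. That number is at most $8W(0,T)\le8\ln(9\kappa^3\Lambda^2)$. The total number of failures is thus $F=O(\ln(2\kappa\Lambda))$.

It follows that $m\le F+1$ and $\alpha\ge2^{-F}$ throughout. By (2.4),

$$N(\epsilon)\le1+2^{F+1}\Big(F+\big\lceil\tfrac32\,2^F\ln(1/\epsilon)\big\rceil\Big).$$

(ii) By (3.3), each interval has weight at most $\Delta$. All executions are safe, so no failure occurs. Since $\ln2/\Delta<2.52$, we have $2^m\le2(4\kappa)^{2.52}$. Both bounds now follow from (2.4).

Finally, in both cases $x_{k+1}$ is obtained from $x_k$ by $2^m$ steps, each of length at most $\|g_k\|/t_m$. Since $m$ is bounded and $\|g_k\|$ decreases geometrically, $\{x_k\}$ converges R-linearly, and its limit is a root. □

**Corollary 3.6.** *Let $g$ be continuously differentiable and let $\Omega=\{x:\|g(x)\|\le2\|g_0\|\}$ be bounded. Suppose that the real eigenvalues of the matrices $J(x)$, $x\in\Omega$, are all positive or all negative. Then the two-sided DF-NR method, started as in Theorem 3.5(i), converges R-linearly to a root and obeys bounds of the same form, with $\kappa$ computed for $g$ or $-g$, respectively.*

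*Proof.* By compactness, $g$ or $-g$ satisfies Assumption 3.1. The count of failures for that sign is unchanged, since it used only $\|g_k\|\le\|g_0\|$. The other sign fails at most once more often. Successful steps of either sign satisfy (2.4). □

The corollary covers Jacobians that are definite, positive stable or P-matrices, and Jacobians with no real eigenvalue.

For a quantitative example, suppose that $\|e^{-sJ(x)}\|\le Me^{-\mu s}$ for all $s\ge0$ and $x\in\Omega$, where $\mu>0$. The Laplace transform gives $r(t)\ge(\mu+t)/M$, so $\kappa\le(1+3L/\mu)^M$ by (3.3). No common Lyapunov function is assumed. In the strongly monotone case $M=1$, and (3.2) gives $\kappa\le L/\mu$.

## 4 Lower Bounds

In this section, $x_0=0,x_1,x_2,\ldots$ denote all the points at which a method evaluates $g$, including its output. A derivative-free method chooses each point by an arbitrary rule from the earlier values of $g$. If the method is randomized, the rule is measurable and may also use a random seed.

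We begin with a version of the rotation argument of Nemirovsky [14]; see [3, 5] for related randomized bounds. For $A\in\mathbb R^{d\times d}$ and a unit vector $b$, let $\mathcal K_i=\operatorname{span}\{b,\dots,A^{i-1}b\}$ and

$$\mu_k=\min\{\|p(A)b\|:\ p\text{ a real polynomial},\ \deg p\le k,\ p(0)=1\}.$$

**Lemma 4.1.** *Let $k\ge1$ and consider $h(x)=U^T(\mathbf AUx-\mathbf b)$, where $U$ is orthogonal.*

*(i) Let $\mathbf A=A\oplus\lambda I_k$ with $\lambda\in\mathbb R$, and let $\mathbf b=(b,0)$. For every deterministic derivative-free method there is a $U$ such that $\|h(x_i)\|\ge\mu_k$ for all $i\le k$.*

*(ii) Let $\mathbf A$ be the direct sum of $20dk$ copies of $A$, let $\mathbf b=(b,0,\dots,0)$, and let $U$ be Haar distributed. For every randomized derivative-free method, with probability at least $0.9$, we have $\|h(x_i)\|\ge\mu_k/\sqrt2$ for all $i\le k$.*

*Proof.* (i) We define $U$ as an isometry on a growing subspace $V$, starting from $V=\{0\}$. Let $f_1,\dots,f_k$ be the last $k$ coordinate vectors.

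If $x_i\notin V$, send its normalized component orthogonal to $V$ to $f_i$. Then form $w_i=\mathbf AUx_i-\mathbf b$. If $w_i\notin U(V)$, send some unit vector orthogonal to $V$ to the normalized component of $w_i$ orthogonal to $U(V)$. Answer $U^{-1}w_i$.

By induction, after this answer $U(V)\subset\mathcal K_{i+1}\oplus\operatorname{span}\{f_1,\dots,f_i\}$, so each extension is isometric. Also $Ux_i\in\mathcal K_i\oplus\mathbb R^k$, which gives $\|w_i\|\ge\mu_k$. At the end, extend $U$ to an orthogonal matrix.

(ii) Reveal $U$ in the same order. Given its restriction to $V$, it is a uniformly distributed isometry from $V^\perp$ onto $U(V)^\perp$. The image of a new query direction can therefore be generated by projecting an independent standard Gaussian vector $\gamma_i$ onto $U(V)^\perp$ and normalizing.

Identify vectors with $d\times20dk$ matrices. Then $\mathbf A$ acts by left multiplication by $A$, and $\mathbf b=bf^T$, where $f$ is the first coordinate vector. Let $Y$ be the span of the rows of $\gamma_1,\dots,\gamma_k$. The space $\mathcal Y$ of matrices with rows in $Y$ is invariant under $\mathbf A$.

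The same induction gives $Ux_i\in\mathcal K_if^T+\mathcal Y$. Projecting the rows onto $Y^\perp$ yields

$$\|h(x_i)\|\ge\mu_k\operatorname{dist}(f,Y).$$

The subspace $Y$ is uniformly distributed and has dimension $dk$. So $1-\operatorname{dist}(f,Y)^2$ has mean $1/20$, and Markov's inequality completes the proof. □

The next theorem shows that $\kappa$ measures the worst-case cost up to a power, for every function $r$ that can occur.

**Theorem 4.2.** *Let $L$, $r$ and $\kappa$ arise from any mapping satisfying Assumption 3.1, and let $k\ge1$. There is a dimension in which, for every randomized derivative-free method, some affine mapping $h$ satisfies*

$$\|h'\|\le L,\qquad\sigma_{\min}(h'+tI)\ge r(t)\quad\forall t\ge0,\qquad\|h(x_0)\|=1,$$

*and, with probability at least $0.9$,*

$$\min_{i\le k}\|h(x_i)\|\ge\frac1{\sqrt2}\Big(\frac{\kappa-1}{\kappa+1}\Big)^k. \tag{4.1}$$

*Proof.* We may suppose that $\kappa>1$. Let $\Sigma$ be the closure of the set of $z\in\mathbb C$ with

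$$\operatorname{Re}z=y^TJ(x)y,\qquad|z|=\|J(x)y\|$$

for some $x\in\Omega$ and some unit vector $y$. These points form the scaled relative graphs of the Jacobians [15, 17]. Since $|z+t|=\|(J(x)+tI)y\|$, we have $r(t)=\operatorname{dist}(-t,\Sigma)$. The compact set

$$E=\{z:\ |z|\le L,\ |z+t|\ge r(t)\ \ \forall t\ge0\}$$

contains $\Sigma$ and $L$. It is not a single point, because $\kappa>1$.

The inequalities defining $E$ are linear in $(\operatorname{Re}z,|z|^2)$. Hence, with any $z_0\ne L$, the set $E$ contains the circular arc $\Gamma(z_0)$ from $z_0$ through $L$ to $\bar z_0$. For real $z_0$, this is the whole circle with diameter $[z_0,L]$. In particular, $E$ is connected.

The complement $\mathcal D$ of $E$ in the Riemann sphere is the union of the exterior of a disc and of discs centered at all points of $(-\infty,0]$. It is connected, and hence simply connected.

Let $\phi$ map $\mathcal D$ conformally onto the unit disc, with $\phi(\infty)=0$ and $\phi(0)>0$. By symmetry and injectivity, $\phi(-t)$ is real and decreases to $0$ as $t\to\infty$. Thus the hyperbolic density $\varrho=2|\phi'|/(1-|\phi|^2)$ satisfies

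$$\ln\frac{1+\phi(0)}{1-\phi(0)}=\int_0^\infty\varrho(-t)\,dt. \tag{4.2}$$

Fix $t\ge0$ and take $z_0\in\Sigma$ with $|z_0+t|=r(t)$. Suppose that $z_0\ne L$. The mapping $\zeta(z)=1/(L-z)$ sends $\Gamma(z_0)$ to two vertical rays, which start at $\zeta(z_0)$ and its conjugate and meet at infinity. Write their endpoints as $a\pm i\beta$ with $\beta\ge0$.

At a real point $s$, the complement of these rays has hyperbolic density $1/|s-a-i\beta|$. For $\beta>0$, this follows from the parametrization $a+\beta\sinh w$, $|\operatorname{Im}w|<\pi/2$. For $\beta=0$, it is the density of a half-plane. The Schwarz-Pick lemma now gives

$$\varrho(-t)\ge\frac{|\zeta'(-t)|}{|\zeta(-t)-\zeta(z_0)|}=\frac{|L-z_0|}{(L+t)r(t)}\ge\frac1{r(t)}-\frac1{L+t}.$$

If $z_0=L$, the last expression is zero and the bound is trivial. By (4.2), $\phi(0)\ge q:=(\kappa-1)/(\kappa+1)$.

If $\deg p\le k$ and $p(0)=1$, then $p\phi^k$ is holomorphic in $\mathcal D$, and the maximum principle gives $\max_E|p|\ge q^k$. By the minimax theorem, there is a probability measure $\sigma$ on $E$ with $\int|p|^2d\sigma\ge q^{2k}$ for all such real $p$. Only finitely many moments of $\sigma$ are involved. By Carathéodory's theorem, we may take $\sigma$ to have finitely many atoms $z_j$, with masses $\sigma_j$.

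Let $A$ be the direct sum of the real $2\times2$ matrices representing multiplication by $z_j$. Let $b$ have the blocks $(\sqrt{\sigma_j},0)$. Then $A$ is normal with spectrum in $E$, and $\mu_k\ge q^k$. Apply Lemma 4.1(ii), and fix a $U$ for which the conditional probability is at least $0.9$. □

We now show that the sign condition cannot be removed. The idea is that an average of matrices with real, clustered eigenvalues can have a distant nonreal eigenvalue. One-dimensional convex integration, in the sense of Gromov [10], realizes this averaging by a smooth mapping.

**Theorem 4.3.** *Let $\lambda_-<0<\lambda_+$ and $0<\eta<\min\{|\lambda_-|,\lambda_+\}$. Let $S$ be the union of the open discs of radius $\eta$ about $\lambda_\pm$. There are positive constants $K,C,c$, depending only on $S$, for which the following hold for every $k\ge1$.*

*(i) In some dimension $n\le Ck$, for every deterministic method there is a $C^\infty$ mapping $g\in\mathcal G(S,K)$ such that*

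$$\min_{i\le k}\|g(x_i)\|\ge c\|g(x_0)\|>0. \tag{4.3}$$

*This holds even if each evaluation also returns all derivatives of $g$.*

*(ii) In some dimension $n\le Ck^3$, for every randomized derivative-free method there is a $C^\infty$ mapping $g\in\mathcal G(S,K)$ for which (4.3) holds with probability at least $1/2$.*

*Proof.* **Step 1: averaged polynomials.** Let $I_\pm=[\lambda_\pm-\eta/2,\lambda_\pm+\eta/2]$. Let $\Gamma$ be the circle with diameter $[\lambda_-,\lambda_+]$, with center $a$ and radius $R>|a|$.

For nonreal $z\in\Gamma$, consider the larger of the two angles subtended at $z$ by $I_-$ and $I_+$. It is positive and continuous, and tends to $\pi$ as $z\to\lambda_\pm$. It is therefore at least some $\theta>0$. Fix an integer $N>2\pi/\theta$.

Given a nonreal $z\in\Gamma$, let $I_*$ be an interval with the larger angle, and let $\lambda$ be its center. We claim that there is a smooth function $\xi:[0,1]\to I_*$, equal to $\lambda$ near both endpoints, with

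$$\int_0^1(z-\xi(s))^N\,ds=0. \tag{4.4}$$

Indeed, the argument of $(z-\tau)^N$ makes a full turn as $\tau$ crosses $I_*$. So there are $\tau_1,\tau_2,\tau_3\in I_*$ such that $0$ is interior to the triangle with vertices $(z-\tau_l)^N$.

For each $l$, take a smooth function from $[0,1]$ into $I_*$ that equals $\lambda$ near the endpoints and equals $\tau_l$ outside a set of small measure. The three corresponding integrals still have $0$ as a convex combination with positive weights. Concatenating the functions, with these weights as durations, proves (4.4).

**Step 2: a hard linear system.** Let $C_\tau$ be the $N\times N$ companion matrix of $(X-\tau)^N$, with the coefficients in its last column. Choose equally spaced nonreal points $z_0,\dots,z_k$ on $\Gamma$, and let $\xi_j$ be the function in (4.4) for $z_j$. The matrix

$$A_j=\int_0^1C_{\xi_j(s)}\,ds$$

is the companion matrix of the averaged polynomial. By (4.4), it has the eigenvalue $z_j$. Let $v_j\in\mathbb C^N$ be a corresponding unit eigenvector, and set

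$$A=\bigoplus_{j=0}^k(A_j\oplus A_j),\qquad b=\frac1{\sqrt{k+1}}\bigoplus_{j=0}^k(\operatorname{Re}v_j,\operatorname{Im}v_j).$$

The dimension is $d=2N(k+1)$. For a real polynomial $p$ with $\deg p\le k$ and $p(0)=1$, write $p(a+Rw)=\sum_lp_lw^l$. Discrete orthogonality, and the Cauchy-Schwarz inequality applied to $\sum_lp_l(-a/R)^l=1$, give

$$\|p(A)b\|^2=\frac1{k+1}\sum_j|p(z_j)|^2=\sum_lp_l^2\ge1-\frac{a^2}{R^2}.$$

Thus $\mu_k\ge c_0:=\sqrt{1-a^2/R^2}$. We take $c=c_0/3$.

**Step 3: nonlinear replacement.** Consider a block $A_j$, and a partition of $\mathbb R$ by a discrete set of nodes that contains $0$ and is unbounded in both directions. Let $\tilde\xi$ run through $\xi_j$ once on each interval, by an affine change of variable. This function is smooth. With $e_N$ the last coordinate vector of $\mathbb R^N$, define

$$\Phi(u)=A_ju+\int_0^{u_N}\big(C_{\tilde\xi(s)}-A_j\big)e_N\,ds,\qquad u\in\mathbb R^N. \tag{4.5}$$

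Companion matrices differ only in their last columns, so $\Phi'(u)=C_{\tilde\xi(u_N)}$.

The integral over each interval of the partition vanishes. Hence $\Phi(u)=A_ju$ whenever $u_N$ is a node. Near such a point, $\Phi$ is affine with Jacobian $C_\lambda$, where $\lambda$ is the center belonging to the block. If the nodes are $\delta\mathbb Z$, then $\Phi(u)-A_ju\to0$ uniformly as $\delta\to0$.

Call a matrix *admissible* if it is orthogonally similar to a direct sum of scalars $\lambda_+$ and of blocks

$$\tau I+s(C_\tau-\tau I),\qquad\tau\in I_-\cup I_+,\quad s\in[0,1].$$

We have $(C_\tau-\tau I)^N=0$, and $|z-\tau|\ge\eta/2$ for $z\notin S$. A finite Neumann series shows that admissible matrices satisfy both bounds in (1.3), with a constant $K_1\ge1$ that depends only on $S$. Every matrix within distance $1/(2K_1)$ of an admissible one then satisfies them with $K=2K_1$.

**Step 4: proof of (i).** Let $\mathbf A=A\oplus\lambda_+I_k$. Let $D$ be the diagonal matrix obtained from $\mathbf A$ by replacing each block $A_j$ with its center times $I_N$.

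Answer every request for a Jacobian with $D$, and every request for a higher derivative with zero. The method then becomes derivative-free. Lemma 4.1(i) supplies $U$, $h$ and $x_0,\dots,x_k$ with $\|h(x_i)\|\ge c_0$ and $\|h(x_0)\|=1$.

In $h$, replace each block $A_j$ by (4.5), including among the nodes the last coordinates of that block of $Ux_0,\dots,Ux_k$. The resulting mapping $f$ has admissible Jacobians and satisfies $f(x_i)=h(x_i)$. Near every $x_i$ it is affine, with one and the same Jacobian $H_0$.

There is a smooth path $H(s)$ of admissible matrices with $H(s)=H_0$ for $s\ge0$ and $H(s)=D$ for $s\le-1$. To obtain it, first shrink the nilpotent parts to zero, which leads to $U^TDU$. Then rotate this matrix to $D$. This is possible because changing the sign of a row of $U$ leaves $U^TDU$ unchanged and $SO(n)$ is connected.

Choose $\rho_0>0$ so small that the balls $B(x_i,2\rho_0)$ with distinct centers are disjoint and $f$ is affine on each. Put $g=f$ outside these balls. Inside them, put $g(x_i)=h(x_i)$ and

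$$g(x)=h(x_i)+H\Big(\nu\ln\frac{\|x-x_i\|}{\rho_0}\Big)(x-x_i),\qquad x\ne x_i,$$

where $\nu>0$. The mapping $g$ is smooth, and its Jacobian is within $\nu\max\|H'\|$ of an admissible matrix. So $g\in\mathcal G(S,K)$ for small $\nu$.

Near $x_i$, we have $g(x)=h(x_i)+D(x-x_i)$. All the answers given were therefore correct for $g$, and (4.3) follows.

**Step 5: proof of (ii).** Let $h$ be the random mapping of Lemma 4.1(ii), in dimension $n=20d^2k$. Let $f_\delta$ be obtained by replacing all its blocks by (4.5), with nodes $\delta\mathbb Z$. Then $f_\delta$ has admissible Jacobians, and $f_\delta\to h$ uniformly as $\delta\to0$.

Exact function values could still distinguish $f_\delta$ from $h$. To prevent this, we add the independent random mapping

$$Z(x)=\sum_{l\ge1}\epsilon_l\varphi_l(x)\gamma_l'.$$

Here the $\gamma_l'$ are independent standard Gaussian vectors in $\mathbb R^n$. The $\varphi_l$ are smooth bump functions, one for each ball with rational center and radius, positive in that ball and zero outside it. Choose $\epsilon_l>0$ so small that $Z$ is almost surely smooth and, with probability at least $0.9$,

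$$\sup\|Z\|\le c_0/4,\qquad\sup\|Z'\|\le1/(2K_1). \tag{4.6}$$

A method applied to $h+Z$ can be regarded as a randomized method applied to $h$. By Lemma 4.1(ii) and (4.6), it satisfies (4.3) for $g=h+Z$ with probability at least $0.8$.

We may assume that the method never repeats a point. At distinct points $x_0,\dots,x_k$, the values of $Z$ have a nondegenerate Gaussian density $\pi_{x_0,\dots,x_k}$, because some bump separates each point from the others.

Fix the seed and $U$. By successive Gaussian conditioning, the answers $y_0,\dots,y_k$ obtained from $f_\delta+Z$ have the joint density

$$\pi_{x_0,\dots,x_k}\big(y_0-f_\delta(x_0),\dots,y_k-f_\delta(x_k)\big),\qquad x_i=x_i(y_0,\dots,y_{i-1}).$$

As $\delta\to0$, this converges pointwise to the corresponding density for $h+Z$. By Scheffé's lemma, the laws converge in total variation.

Event (4.3) depends only on the answers. Averaging over the seed and $U$, we find a $\delta>0$ for which it has probability at least $0.7$ for $g=f_\delta+Z$.

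Thus (4.3) and (4.6) hold together with probability at least $0.6$. Under (4.6), $f_\delta+Z\in\mathcal G(S,K)$. Fixing suitable values of $U$ and $Z$ proves (ii). □

**Corollary 4.4.** *Let $S\subset\mathbb C$ be open. The classes $\mathcal G(S,K)$ are tractable for all $K\ge1$ if and only if $S$ is disjoint from $(-\infty,0]$ or from $[0,\infty)$. In that case the DF-NR method, applied to $g$ or $-g$, needs $O_K(1+\ln(1/\epsilon))$ evaluations.*

*Proof.* If $S$ misses $(-\infty,0]$, then Assumption 3.1 holds with $\Omega=\mathbb R^n$, $L=K$ and $r\ge1/K$. By (3.3), $\ln\kappa\le3K^2$, and Theorem 3.5(i) applies with $L_0=K$. If $S$ misses $[0,\infty)$, use $-g$.

Otherwise, being open, $S$ contains two discs as in Theorem 4.3. Part (ii) of that theorem rules out tractability for the corresponding $K$. □

Each system in Theorem 4.3 has a unique root, by Hadamard's theorem. Each of its Newton equations can also be solved to fixed relative accuracy by a dimension-independent number of Krylov steps. Indeed, Runge's theorem gives a polynomial $p$ with $p(0)=1$ that is arbitrarily small on the two closed discs, and Cauchy's formula with (1.3) bounds $\|p(J(x))\|$. The difficulty is therefore caused by the nonlinearity.

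The Jacobians in the construction are nonnormal and vary rapidly. The theorem does not conflict with the symmetric case [18], or with bounds that depend on a Lipschitz constant of $J$.

## 5 Conclusion

For continuously differentiable systems with a bounded level set, definiteness of the Jacobian can be replaced by the condition that its real eigenvalues have one sign. Under this condition, the two-sided DF-NR method converges linearly from function values alone, and the number of stored vectors is logarithmic in its cost bound. Within the resolvent classes (1.3), taken over all $K$, this sign condition is exactly what dimension-free solution requires.

The optimal power of $\kappa$ remains open. Under global assumptions with known constants it lies between $1$ and $2.52$. The exponent for the untuned method is much larger and has not been optimized, and the practical performance of the method has not been tested.
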